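\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KS}{\widetilde{KS}}
\newcommand{\CM}{\widetilde{CvM}}

\title{Second-order Theory of Boundary-free Kernel-smoothed Goodness-of-fit Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary-free kernel-smoothed Kolmogorov-Smirnov and Cram\'er-von Mises statistics of Fauzi and Maesono are known to be asymptotically equivalent to the classical ones when the bandwidth $h$ is small. We give a necessary and sufficient condition for this equivalence, and we find the exact order and the limit law of both differences. We then expand the rejection probabilities under the null hypothesis and under local alternatives. With the classical tables, the smoothed Kolmogorov-Smirnov test is conservative below $h\asymp n^{-2/7}$ and liberal above it. For the Cram\'er-von Mises test the change occurs at $h\asymp n^{-1/3}$. Finally, we correct both statistics so that the classical tables are valid to second order.
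\end{abstract}

\section{Introduction}
A goodness-of-fit test is only as reliable as its critical values. When a classical statistic is modified and its old table is kept, one needs to know how far the true level moves, and in which direction. This article answers that question for kernel-smoothed Kolmogorov-Smirnov (KS) and Cram\'er-von Mises (CvM) tests.

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from a distribution function $F_X$ on an interval $\Omega$, and let $F_n$ be its empirical distribution function. The classical statistics for $H_0:F_X=F$ are
\begin{gather*}
KS_n=\sup_x|F_n(x)-F(x)|,\qquad CvM_n=n\int[F_n(x)-F(x)]^2\dd F(x).
\end{gather*}
Take a kernel $K$ with distribution function $W$, a bandwidth $h$, and an increasing bijection $g$ from $\R$ onto the interior of $\Omega$. Fauzi and Maesono (2020) removed the boundary effect from the estimator of Nadaraya (1964) by using
\begin{gather*}
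\widetilde F_X(x)=\frac1n\sum_{i=1}^nW\left(\frac{g^{-1}(x)-g^{-1}(X_i)}{h}\right),
\end{gather*}
and they defined $\KS$ and $\CM$ by putting $\widetilde F_X$ in place of $F_n$. Their main results (Theorems 3.2 and 3.3 there) state that, under $H_0$,
\begin{gather}\label{eq:FM}
|KS_n-\KS|\to_p0\qquad\text{and}\qquad|CvM_n-\CM|\to_p0.
\end{gather}
Their proof of the first statement asserts the rate $o_p(n^{-1/2})$, and their proof of the second assumes $h=o(n^{-1/4})$. They conclude that the classical tables may be used.

First-order results of this kind belong to the theory of smoothed empirical processes; see Yukich (1989), van der Vaart (1994), Mason and Swanepoel (2013), and Beutner and Z\"ahle (2023). The sharpest bound known to us for the KS statistic comes from the uniform distance between the smoothed and the empirical distribution functions (Gin\'e and Nickl 2009). In the present setting it gives
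\begin{gather}\label{eq:GN}
\sqrt n\,|\KS-KS_n|=O_p\big(\sqrt{h\log(1/h)}+\sqrt n\,h^2\big).
\end{gather}
Hjort and Walker (2001) found the normal limit of the difference of the two estimators at a fixed point, and pointed out the role of the order $n^{-1/4}$. Mean squared and integrated squared errors were studied by Azzalini (1981) and by Shirahata and Chu (1992), among others. We know of no earlier limit law for $\KS-KS_n$, and of no expansion for the level of these tests.

We show that the logarithm in \eqref{eq:GN} can be removed and that the resulting order is exact. Our main conclusion is that, at the tabulated level-$\alpha$ critical values,
\begin{align*}
\text{size of the smoothed KS test}&=\alpha-c_1\sqrt h+c_2\,nh^4+o(\sqrt h+nh^4),\\
\text{size of the smoothed CvM test}&=\alpha-c_3\,h+c_4\,nh^4+o(h+nh^4),
\end{align*}
with four strictly positive constants that we identify. For the usual bandwidth $h\asymp n^{-1/3}$, the size error of the KS test therefore has exact order $n^{-1/6}$.

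For the KS statistic we magnify the Brownian bridge around its maximum. This idea is due to Asmussen \textit{et al}. (1995), who treated Brownian motion sampled on a grid. Corrections to crossing probabilities in the grid problem were obtained by Broadie \textit{et al}. (1997) and by Bisewski and Ivanovs (2020). In our problem the path is averaged instead of sampled, the window varies along the path, and a bias competes with the loss of height.

Section 2 gives the conditions and the facts we need about the bias. The results on the tests are in section 3, and section 4 evaluates some of the constants. All proofs are in the appendix.

\section{Bias of the boundary-free kernel distribution function estimator}
It is convenient to work on the transformed scale. Put $G=F\circ g$, let $G_n$ be the empirical distribution function of $Y_i=g^{-1}(X_i)$, and write
\begin{gather*}
Su(y)=\int u(y-hv)K(v)\dd v,\qquad\|u\|_G^2=\int u^2\dd G,\qquad b_h=SG-G.
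\end{gather*}
Then $\widetilde F_X\circ g=SG_n$, so $b_h$ is the bias under $H_0$, and
\begin{gather*}
\KS=\|SG_n-G\|_\infty,\qquad\CM=n\|SG_n-G\|_G^2.
\end{gather*}
We use the following conditions:
\begin{enumerate}
\item[\textbf{C1}.] $K$ is a symmetric probability density
\item[\textbf{C2}.] $G$ has a density $p$
\item[\textbf{C3}.] $h$ is nonrandom, $h\to0$ and $nh\to\infty$
\item[\textbf{C4}.] $\int|v|^3K(v)\dd v<\infty$, the density $p$ is positive with a locally absolutely continuous derivative, and $\nu=\int(p'')^2/p<\infty$
\item[\textbf{C5}.] $nh^4\to0$.
\end{enumerate}
Conditions C1-C3 are weaker than those of Fauzi and Maesono (2020). Condition C4 is used only for second-order results. It holds for gamma, Weibull, log-normal and absolute-normal laws with $g^{-1}=\log$, and for beta laws with the logit or the probit. Theorem \ref{thm:iff} will show that C5 is necessary for the equivalence.

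Let $V,V'$ be independent with density $K$, and put
\begin{gather*}
\mu_2=EV^2,\qquad r_1=\int vK(v)W(v)\dd v=\tfrac14E|V-V'|,\qquad\delta=\tfrac12\mu_2\sqrt n\,h^2.
\end{gather*}
For a function $u$ on $\R$ let $[u]=\|u\|_\infty+\sup_{y\ne z}|u(y)-u(z)|/|y-z|^{1/2}$.

\begin{theorem}\label{thm:bias}
Under C1-C3, we have $\liminf h^{-2}\|b_h\|_G>0$. If C4 also holds, then $p$ is bounded and Lipschitz, $[p']<\infty$, and
\begin{gather*}
[\sqrt n\,b_h]=O(\delta),\qquad\|\sqrt n\,b_h-\delta p'\|_\infty=O(\delta\sqrt h),\qquad\|\sqrt n\,b_h-\delta p'\|_G=O(\delta h).
\end{gather*}
Moreover, $\psi=p'\circ G^{-1}$ is then a nonzero absolutely continuous function on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $\int_0^1(\psi')^2=\nu$.
\end{theorem}
The upper bounds are standard Taylor estimates. The lower bound needs no smoothness, and it shows that no choice of $g$ makes the overall bias smaller than order $h^2$.

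\section{Second-order results for the kernel-smoothed KS and CvM tests}
Let $B$ be a standard Brownian bridge, $\|\cdot\|_2$ the norm of $L^2[0,1]$, and $I(\cdot)$ the indicator function. We first determine when the equivalence \eqref{eq:FM} holds, in the normalization needed for testing.

\begin{theorem}\label{thm:iff}
Under C1-C3 and $H_0$,
\begin{gather*}
\sqrt n(\KS-KS_n)\to_p0\iff\sqrt n\,\KS\to_D\|B\|_\infty\iff\sqrt n\,\|b_h\|_\infty\to0,\\
\CM-CvM_n\to_p0\iff\CM\to_D\|B\|_2^2\iff\sqrt n\,\|b_h\|_G\to0.
\end{gather*}
Each of the six statements implies $nh^4\to0$. If $p$ is Lipschitz and $\mu_2<\infty$, each is equivalent to $nh^4\to0$.
\end{theorem}
That a negligible bias is sufficient is known from the literature on smoothed empirical processes. The converse shows that a bandwidth with $nh^4\not\to0$ fails for every $F$, $g$ and $K$.

To describe the difference of the KS statistics, let $(\beta(s))_{s\in\R}$ be a two-sided standard Brownian motion in $\R^3$ with $\beta(0)=0$. Thus $|\beta|$ is a two-sided Bessel process of dimension three. Define
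\begin{gather}\label{eq:xi}
\xi=\inf_{r\in\R}\int|\beta(r-v)|K(v)\dd v,\qquad\kappa=E\xi.
\end{gather}
Under C4 the integral is continuous and positive in $r$, and it tends to infinity with $|r|$ because $\beta$ is transient. Hence $\xi>0$ almost surely. Taking $r=0$ gives
\begin{gather}\label{eq:kappa}
0<\kappa\le\sqrt{8/\pi}\;E|V|^{1/2}.
\end{gather}
The constant $\kappa$ depends on the kernel only. Put $q=p\circ G^{-1}$.

\begin{theorem}\label{thm:ks}
Assume C1-C5, $H_0$ and $nh/\log^2n\to\infty$. If $\sqrt h/(\sqrt h+\delta)\to\theta\in[0,1]$, then
\begin{gather*}
\frac{\sqrt n(\KS-KS_n)}{\sqrt h+\delta}\to_D(1-\theta)\,\varepsilon\,\psi(\tau)-\theta\sqrt{q(\tau)}\,\xi.
\end{gather*}
Here $\tau$ is the point where $|B|$ is largest, $\varepsilon$ is a symmetric random sign, and $\tau,\varepsilon,\xi$ are independent. For no $\theta$ is the limit almost surely zero.
\end{theorem}

For the CvM statistic put
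\begin{gather*}
\gamma=2r_1\int p^2,\qquad\rho(s)=E(V'-V-|s|)_+,\qquad\sigma^2=2\int p^4\int\rho^2.
\end{gather*}

\begin{theorem}\label{thm:cvm}
Under C1-C5 and $H_0$,
\begin{gather*}
h^{-3/2}\left\{\CM-CvM_n+\gamma h-2n\int(G_n-G)b_h\dd G-n\|b_h\|_G^2\right\}\to_DN(0,\sigma^2).
\end{gather*}
If in addition $h/(h+\delta)\to\theta\in[0,1]$, then
\begin{gather*}
\frac{\CM-CvM_n}{h+\delta}\to_DN\big(-\theta\gamma,\ (1-\theta)^2\,Var[p^2(Y_1)]\big).
\end{gather*}
\end{theorem}

Limit laws for the differences do not determine the error in the level, because that error comes from the rare samples that fall close to the critical value. We expand the rejection probabilities directly, and we do so under the local alternatives
\begin{gather}\label{eq:alt}
F_X=F+n^{-1/2}a\circ F,\qquad a(t)=\int_0^ta'(s)\dd s,\qquad a(1)=0,
\end{gather}
where $a'$ has bounded variation on $[0,1]$. The case $a=0$ is $H_0$. Write
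\begin{gather*}
Q_\infty(x,d)=P(\|B+d\|_\infty>x),\qquad Q_2(x,d)=P(\|B+d\|_2^2>x).
\end{gather*}
Let $\lambda_a$ be the continuous density of $\|B+a\|_2^2$. Let $\ell_a(m,t)$ be the joint density of the maximum of $|B+a|$ and its location, in the version \eqref{eq:ell}, and put
\begin{gather*}
A_a(x)=\kappa\int_0^1\sqrt{q(t)}\,\ell_a(x,t)\dd t.
\end{gather*}

\begin{theorem}\label{thm:power}
Assume C1-C5 and \eqref{eq:alt}, and fix $x>0$. Then $A_a(x)$ and $\lambda_a(x)$ are positive and finite, and the following hold.
\begin{enumerate}
\item[(i)] If $nh/\log^2n\to\infty$, then $P(\sqrt n\,KS_n>x)=Q_\infty(x,a)+o(\sqrt h)$, whereas
\begin{gather*}
P(\sqrt n\,\KS>x)=Q_\infty(x,a+\delta\psi)-A_a(x)\sqrt h+o(\sqrt h+\delta^2).
\end{gather*}
\item[(ii)] If $a=0$, or if $nh^2/\log^2n\to\infty$, then $P(CvM_n>x)=Q_2(x,a)+o(h)$, whereas
\begin{gather*}
P(\CM>x)=Q_2(x,a+\delta\psi)-\gamma\lambda_a(x)h+o(h).
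\end{gather*}
\end{enumerate}
\end{theorem}

Now fix $\alpha\in(0,1)$, and let $x_\infty$ and $x_2$ be the tabulated critical values, so that $Q_\infty(x_\infty,0)=Q_2(x_2,0)=\alpha$. With $N=\int_0^1\psi'\dd B$, define
\begin{gather*}
M_\infty=\tfrac12E[(\nu-N^2)I(\|B\|_\infty\le x_\infty)],\qquad M_2=\tfrac12E[(\nu-N^2)I(\|B\|_2^2\le x_2)].
\end{gather*}

\begin{theorem}\label{thm:size}
Assume C1-C5 and $H_0$, and for the KS test assume also $nh/\log^2n\to\infty$. Then $M_\infty>0$, $M_2>0$, and
\begin{align*}
P(\sqrt n\,\KS>x_\infty)&=\alpha-A_0(x_\infty)\sqrt h+\tfrac14\mu_2^2M_\infty\,nh^4+o(\sqrt h+nh^4),\\
P(\CM>x_2)&=\alpha-\gamma\lambda_0(x_2)\,h+\tfrac14\mu_2^2M_2\,nh^4+o(h+nh^4).
\end{align*}
In particular, for all large $n$ the size of the smoothed KS test is below $\alpha$ if $n^{2/7}h\to0$, and above $\alpha$ if $n^{2/7}h\to\infty$. The same holds for the smoothed CvM test with $n^{1/3}h$ in place of $n^{2/7}h$.
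\end{theorem}

\begin{remark}
The Cameron-Martin formula (P2 in the appendix) and the symmetry of $B$ give
\begin{gather*}
Q_\infty(x,a+\delta\psi)=Q_\infty(x,a)+O(\delta),\\
Q_\infty(x,a+\delta\psi)+Q_\infty(x,-a+\delta\psi)=2Q_\infty(x,a)+O(\delta^2).
\end{gather*}
So Theorem \ref{thm:power}(i) has two consequences for large $n$. If $h=o(n^{-1/3})$, the smoothed KS test with the classical table is strictly less powerful than the classical test against each alternative \eqref{eq:alt}. If only $h=o(n^{-2/7})$, it is strictly less powerful in at least one of the directions $a$ and $-a$. The gains in power reported by Fauzi and Maesono (2020) concern fixed alternatives and $n\le100$, which these statements do not cover.
\end{remark}

Both error terms can be removed. We centre at the smoothed null distribution, as Bickel and Rosenblatt (1973) did for densities. We then add back what the smoothing has taken away, in the spirit of the barrier shift of Broadie \textit{et al}. (1997). This gives
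\begin{gather*}
KS^*=\sup_{y\in\R}\left\{|SG_n(y)-SG(y)|+\kappa\sqrt{\frac{h\,p(y)}n}\right\},\qquad CvM^*=n\|SG_n-SG\|_G^2+\gamma h.
\end{gather*}
The corrections depend only on $F$, $g$, $K$, $h$ and $n$, and not on the level.

\begin{theorem}\label{thm:corr}
Assume C1-C4 and \eqref{eq:alt}, and fix $x>0$. Under the conditions in (i) and (ii) of Theorem \ref{thm:power}, respectively,
\begin{align*}
P(\sqrt n\,KS^*>x)&=P(\sqrt n\,KS_n>x)+o(\sqrt h),\\
P(CvM^*>x)&=P(CvM_n>x)+o(h).
\end{align*}
Condition C5 is not needed.
\end{theorem}

\section{Numerical illustrations}
The values in this section come from the formulas above, not from simulation. For the Gaussian kernel we have $\mu_2=1$ and $2r_1=\pi^{-1/2}$, and \eqref{eq:kappa} gives $\kappa<1.32$. Table \ref{tab:const} lists the constants for some null distributions used by Fauzi and Maesono (2020).

\begin{table}[ht]
\centering
\caption{Constants for the Gaussian kernel}\label{tab:const}
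\begin{tabular}{lllll}
\hline\noalign{\smallskip}
Distribution&$g^{-1}$&$\int p^2$&$\gamma$&$\nu$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$Gamma(2,2)$&$\log$&$3/8$&$0.212$&$14$\\
$Weibull(2,2)$&$\log$&$1/2$&$0.282$&$80$\\
standard log-normal&$\log$&$1/(2\sqrt\pi)$&$0.159$&$2$\\
$U(0,1)$&probit&$1/(2\sqrt\pi)$&$0.159$&$2$\\
$U(0,1)$&logit&$1/6$&$0.094$&$1/5$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

In the third and fourth rows $p$ is standard normal, and the asymptotic mean integrated squared error on the transformed scale is minimized by $h=(4/n)^{1/3}$. Then $\delta=\sqrt h$, so $\theta=1/2$ in Theorem \ref{thm:ks}. At $n=50$ the leading shift $\gamma h$ is $0.069$, about $41\%$ of the null mean $1/6$ of $CvM_n$. The scale $\sqrt h$ of the KS error is $0.66$ at $n=50$, and it is still $0.21$ at $n=50000$.

The density $\ell_0$ can also be written out. Let
\begin{gather*}
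k_m(t)=\frac1{\sqrt{2\pi t^3}}\sum_{j\in\mathbb Z}(4j+1)m\,e^{-(4j+1)^2m^2/(2t)}.
\end{gather*}
By the method of images, a three-dimensional Bessel bridge of length $t$ from $0$ to $m$ stays below $2m$ with probability $k_m(t)$ divided by its term $j=0$. Formula \eqref{eq:ell} then gives $\ell_0(m,t)=4\sqrt{2\pi}\,k_m(t)k_m(1-t)$. Thus $A_0(x)/\kappa$ is a one-dimensional integral.

\section{Conclusion}
We have replaced the equivalence \eqref{eq:FM} by a necessary and sufficient condition, limit laws for the differences, and expansions of size and local power. Smoothing lowers the size through the variance and raises it through the bias. The two effects balance at $h\asymp n^{-2/7}$ for the KS test and at $h\asymp n^{-1/3}$ for the CvM test, and both can be corrected. Our results concern simple hypotheses and nonrandom bandwidths. The additional lower bounds on $h$ in Theorems \ref{thm:ks} and \ref{thm:power} come from strong approximation, and we do not claim that they are necessary. We have no closed form for $\kappa$, which has to be computed from \eqref{eq:xi} once for each kernel.

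\section*{Bibliography}
{\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proceedings of the American Mathematical Society} 6: 170--176.

Asmussen, S., P. Glynn, and J. Pitman. 1995. Discretization error in simulation of one-dimensional reflecting Brownian motion. \textit{Annals of Applied Probability} 5: 875--896.

Azzalini, A. 1981. A note on the estimation of a distribution function and quantiles by a kernel method. \textit{Biometrika} 68: 326--328.

Bentkus, V., and F. G\"otze. 1997. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \textit{Probability Theory and Related Fields} 109: 367--416.

Beutner, E., and H. Z\"ahle. 2023. Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. \textit{Bernoulli} 29: 205--228.

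Bickel, P. J., and M. Rosenblatt. 1973. On some global measures of the deviations of density function estimates. \textit{Annals of Statistics} 1: 1071--1095.

Bisewski, K., and J. Ivanovs. 2020. Zooming-in on a L\'evy process: failure to observe threshold exceedance over a dense grid. \textit{Electronic Journal of Probability} 25. arXiv:1904.06162.

Borell, C. 1974. Convex measures on locally convex spaces. \textit{Arkiv f\"or Matematik} 12: 239--252.

Broadie, M., P. Glasserman, and S. Kou. 1997. A continuity correction for discrete barrier options. \textit{Mathematical Finance} 7: 325--349.

Fauzi, R. R., and Y. Maesono. 2020. Boundary-free kernel-smoothed goodness-of-fit tests for data on general interval. arXiv:2005.13794.

Gin\'e, E., and R. Nickl. 2009. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. \textit{Probability Theory and Related Fields} 143: 569--596.

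G\"otze, F., and A. Yu. Zaitsev. 2014. Explicit rates of approximation in the CLT for quadratic forms. \textit{Annals of Probability} 42: 354--397.

Hall, P. 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \textit{Journal of Multivariate Analysis} 14: 1--16.

Hjort, N. L., and S. G. Walker. 2001. A note on kernel density estimators with optimal bandwidths. \textit{Statistics and Probability Letters} 54: 153--159. arXiv:2604.14181.

Koml\'os, J., P. Major, and G. Tusn\'ady. 1975. An approximation of partial sums of independent RV's, and the sample DF. I. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 32: 111--131.

Mason, D. M., and J. W. H. Swanepoel. 2013. Uniform in bandwidth limit laws for kernel distribution function estimators. \textit{IMS Collections} 9: 241--253.

Nadaraya, E. A. 1964. Some new estimates for distribution functions. \textit{Theory of Probability and Its Applications} 9: 497--500.

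Pitman, J., and M. Yor. 1996. Decomposition at the maximum for excursions and bridges of one-dimensional diffusions. In \textit{It\^o's Stochastic Calculus and Probability Theory}, 293--310. Springer.

Shirahata, S., and I. S. Chu. 1992. Integrated squared error of kernel type estimator of distribution function. \textit{Annals of the Institute of Statistical Mathematics} 44: 579--591.

van der Vaart, A. W. 1994. Weak convergence of smoothed empirical processes. \textit{Scandinavian Journal of Statistics} 21: 501--504.

Yukich, J. E. 1989. A note on limit theorems for perturbed empirical processes. \textit{Stochastic Processes and their Applications} 33: 163--173.\par}

\appendix
\section*{Appendix}

\subsection*{preliminaries}
Under \eqref{eq:alt} the $Y_i$ have distribution function $H_n=G+n^{-1/2}a\circ G$ and density $p_n=p\,(1+n^{-1/2}a'\circ G)$. With $Z_n=\sqrt n(G_n-H_n)$,
\begin{gather}\label{eq:dec}
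\sqrt n(G_n-G)=Z_n+a\circ G,\qquad\sqrt n(SG_n-G)=S(Z_n+a\circ G)+\sqrt n\,b_h.
\end{gather}
The letter $C$ denotes constants that do not depend on $n$. Paths $\omega$ are continuous functions on $[0,1]$ that vanish at both ends. We use five known facts.

\textbf{P1} (Koml\'os \textit{et al}. 1975). For each $n\ge2$, the sample and $B$ can be constructed together so that $\|Z_n-B\circ H_n\|_\infty\le Cn^{-1/2}\log n$ with probability at least $1-1/n$.

\textbf{P2} (Cameron-Martin formula). If a path $d$ is absolutely continuous with $d'\in L^2$, then for bounded measurable $\Psi$,
\begin{gather*}
E\Psi(B+d)=E\Big[\Psi(B)\exp\Big(\int d'\dd B-\tfrac12\|d'\|_2^2\Big)\Big].
\end{gather*}
For $d=\delta\psi$ the exponential is $L_\delta=\exp(\delta N-\delta^2\nu/2)$, where $N$ is centred normal with variance $\nu$.

\textbf{P3} (Borell 1974). The distribution function of the norm of a Gaussian element of a separable Banach space, centred or not, is log-concave. Hence, if it is at least $c>0$ at $s_0$, it is Lipschitz on $[s_1,\infty)$ with constant $|\log c|/(s_1-s_0)$ for each $s_1>s_0$. Since $B$ has full support, $Q_\infty(\cdot,d)$ is Lipschitz near any $x>0$, uniformly for $d$ in a sup-norm neighbourhood of $a$.

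\textbf{P4} (Karhunen-Lo\`eve expansion). Let $\eta_j=(\pi j)^{-2}$, and let $d_j$ be the coefficients of $d\in L^2$ in the basis $\sqrt2\sin(\pi j\,\cdot)$. The characteristic function of $\|B+d\|_2^2$ is
\begin{gather*}
\phi_d(t)=\prod_{j\ge1}(1-2it\eta_j)^{-1/2}\exp\left(\frac{itd_j^2}{1-2it\eta_j}\right),\qquad|\phi_d(t)|\le\prod_{j\ge1}(1+4t^2\eta_j^2)^{-1/4}.
\end{gather*}
The bound decays faster than any power of $|t|$. So the density $\lambda_d(x)$ is bounded and jointly continuous in $(x,d)\in\R\times L^2$. It is positive for $x>0$, because the distribution function is log-concave, lies strictly between $0$ and $1$ there, and tends to $1$.

\textbf{P5} (decomposition at the maximum; Asmussen \textit{et al}. 1995, Pitman and Yor 1996). The maximum of $B$ and its location have the joint density
\begin{gather*}
\varphi(m,t)=\sqrt{\frac2\pi}\,\frac{m^2}{[t(1-t)]^{3/2}}\exp\left(-\frac{m^2}{2t(1-t)}\right),\qquad m>0,\ 0<t<1.
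\end{gather*}
Given $(m,t)$, the processes $m-B(t-\cdot)$ and $m-B(t+\cdot)$ are independent three-dimensional Bessel bridges from $0$ to $m$, of lengths $t$ and $1-t$. We write $P_{m,t}$ and $E_{m,t}$ for this conditional law of $B$ and its expectation.

\subsection*{proof of theorem \ref{thm:bias}}
Let $J(v)=W(v)-I(v\ge0)$. This function is odd for $v\ne0$ and nonpositive for $v>0$, and $b_h(y)=\int J((y-z)/h)p(z)\dd z$. Symmetrizing in $(y,z)$ and putting $y=z+hv$ gives
\begin{gather*}
-\frac1{h^2}\int b_h\arctan\dd G=\frac12\iint\frac{|\arctan(z+hv)-\arctan z|}h\,|J(v)|\,p(z+hv)p(z)\dd z\dd v.
\end{gather*}
Translation is continuous in $L^1$. Hence every subsequence has a further subsequence along which $p(z+hv)\to p(z)$ for almost all $(z,v)$. By Fatou's lemma the lower limit of the right side is at least
\begin{gather*}
\frac12\int\frac{p^2(z)}{1+z^2}\dd z\int|vJ(v)|\dd v>0.
\end{gather*}
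The left side is at most $\frac\pi2h^{-2}\|b_h\|_G$, which proves the first claim.

Under C4, the Cauchy-Schwarz inequality gives $\int|p''|\le\sqrt\nu$. So $p'$ is bounded and has limits at $\pm\infty$, and these limits vanish because $p$ is a density. A Lipschitz density is bounded. Therefore $\int(p'')^2\le\nu\|p\|_\infty$, and
\begin{gather*}
\|p'(\cdot-r)-p'\|_\infty\le C|r|^{1/2},\qquad\|p'(\cdot-r)-p'\|_G\le C|r|.
\end{gather*}
The three bounds now follow from Taylor's formula
\begin{gather*}
b_h(y)=h^2\int\!\!\int_0^1(1-s)\,p'(y-shv)\,v^2K(v)\dd s\dd v.
\end{gather*}
Finally $\psi'=(p''/p)\circ G^{-1}$, which gives the claims about $\psi$.

\subsection*{proof of theorem \ref{thm:iff}}
Let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_G$, and put $Z=B\circ G$ and $d_n=\sqrt n\,b_h$. Since $Z$ is bounded and uniformly continuous, $\|SZ-Z\|\to0$ almost surely. By P1 and \eqref{eq:dec},
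\begin{gather*}
\sqrt n\|SG_n-G\|=\|Z+d_n\|+o_p(1),\qquad\sqrt n\|G_n-G\|=\|Z\|+o_p(1).
\end{gather*}
So in each line of the theorem the third statement implies the first, and the first implies the second.

Suppose that the second holds, so that $\|Z+d_n\|\to_D\|Z\|$. Then $\|d_n\|$ is bounded, and $E\|Z+d_n\|\to E\|Z\|$ by uniform integrability. By symmetry and the triangle inequality,
\begin{gather*}
E\|Z+d_n\|=\tfrac12E(\|Z+d_n\|+\|Z-d_n\|)\ge E\max(\|Z\|,\|d_n\|)=E\|Z\|+E(\|d_n\|-\|Z\|)_+.
\end{gather*}
As $P(\|Z\|<s)>0$ for every $s>0$, we must have $\|d_n\|\to0$.

The necessity of $nh^4\to0$ follows from Theorem \ref{thm:bias} and $\|b_h\|_G\le\|b_h\|_\infty$. If $p$ is Lipschitz and $\mu_2<\infty$, then $\|b_h\|_\infty=O(h^2)$, which gives sufficiency.

\subsection*{proof of theorem \ref{thm:ks}}
We begin with a lemma that is general enough for the later proofs. It uses C1-C4 and \eqref{eq:alt}. Fix a bounded continuous function $w$ on $\R$, and define
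\begin{gather*}
T_n(\omega)=\sup_{y\in\R}\big\{|S(\omega\circ H_n)(y)|+\sqrt h\,w(y)\big\},\qquad D_n(\omega)=\frac{\|\omega\|_\infty-T_n(\omega)}{\sqrt h}.
\end{gather*}
Both functionals are even in $\omega$, and $D_n\ge-\|w\|_\infty$. Let $I_+(\omega)=I(\max\omega>-\min\omega)$.

\begin{lemma}\label{lem:zoom}
(a) For all $m>0$ and $t\in(0,1)$, with $C$ free of $m$ and $t$,
\begin{gather*}
E_{m,t}[I_+D_n^2]\le C\left(1+\frac{m^2}{t(1-t)}\right).
\end{gather*}
(b) Fix $t$ and let $m_n\to m>0$. Under $P_{m_n,t}$,
\begin{gather*}
\big(\omega,\ I_+(\omega),\ I_+(\omega)D_n(\omega)\big)\to_D\big(\omega,\ I_+(\omega),\ I_+(\omega)D^{(t)}\big).
\end{gather*}
In the limit $\omega$ has law $P_{m,t}$, and $D^{(t)}=\sqrt{q(t)}\,\xi-w(G^{-1}(t))$ is independent of $\omega$. Also $E_{m,t}I_+>0$.
\end{lemma}

\noindent\textit{Proof. Step 1: a coupling.} Let $\mathbf e\in\R^3$ be a unit vector. For $s\in[-t,1-t]$ put $\bar s=1-t$ if $s\ge0$ and $\bar s=-t$ otherwise, and set
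\begin{gather*}
R_m(s)=\Big|\beta(s)+\frac s{\bar s}\big(m\mathbf e-\beta(\bar s)\big)\Big|,\qquad\omega_m(t+s)=m-R_m(s).
\end{gather*}
A Bessel bridge started at $0$ is the norm of a Brownian bridge in $\R^3$, so $\omega_m$ has law $P_{m,t}$. We have $\omega_{m_n}\to\omega_m$ uniformly. There is also a finite random variable $\Gamma$ such that, for all $n$ and $s$,
\begin{gather}\label{eq:lin}
\big|R_{m_n}(s)-|\beta(s)|\big|\le\Gamma|s|.
\end{gather}
The distribution function of $\max R_m$ is positive on $(m,\infty)$, so it is continuous there by P3. Since $I_+(\omega_m)=I(\max R_m<2m)$, we get $E_{m,t}I_+>0$. We also get, almost surely, $\max\omega_m\ne-\min\omega_m$ and $I_+(\omega_{m_n})=I_+(\omega_m)$ for large $n$.

\textit{Step 2: the one-sided loss.} Put $z_n=H_n^{-1}(t)$, $z=G^{-1}(t)$ and $s_n(r)=[H_n(z_n+hr)-t]/h$. Then $|s_n(r)|\le C|r|$, uniformly in $t$. For fixed $t$ we have $z_n\to z$, and $s_n(r)\to q(t)r$ locally uniformly. Let
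\begin{gather*}
\Phi_n(r)=h^{-1/2}\int R_{m_n}\big(hs_n(r-v)\big)K(v)\dd v,\qquad D_n^+=\inf_{r\in\R}\{\Phi_n(r)-w(z_n+hr)\}.
\end{gather*}
Then $S(\omega_{m_n}\circ H_n)(z_n+hr)=m_n-\sqrt h\,\Phi_n(r)$. When $I_+(\omega_{m_n})=1$, separating the two signs in $T_n$ gives
\begin{gather}\label{eq:two}
D_n(\omega_{m_n})=\min(D_n^+,D_n^-),\qquad\text{where }D_n^-\ge\frac{m_n+\min\omega_{m_n}}{\sqrt h}-\|w\|_\infty.
\end{gather}
In particular $I_+|D_n|\le\Phi_n(0)+\|w\|_\infty$. Moreover
\begin{gather*}
ER_m^2(s)=3|s|\Big(1-\frac s{\bar s}\Big)+\frac{m^2s^2}{\bar s^2}\le|s|\left(3+\frac{m^2}{t(1-t)}\right).
\end{gather*}
Jensen's inequality gives $E\Phi_n^2(0)\le CE|V|\,\{3+m_n^2/[t(1-t)]\}$. Taking $m_n=m$ proves (a). The same bound shows that $\Phi_n(0)$ is tight in (b).

\textit{Step 3: localization.} Fix $L>0$. The kernel gives mass $1/2$ to each half-line, and $s_n$ is increasing. Hence, for large $n$,
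\begin{gather*}
\inf_{|r|>L}\Phi_n(r)\ge\frac1{2\sqrt h}\inf\{R_{m_n}(s):|s|\ge hq(t)L/2\}.
\end{gather*}
On the part $|s|\ge|\bar s|/2$, the function $R_{m_n}$ converges uniformly to $R_m$, which is almost surely bounded away from zero there. On the part $|s|\le|\bar s|/2$, the law of each of the two Brownian bridges in $\R^3$ has a density with respect to Wiener measure. This density is a ratio of two normal densities, and it is at most $2^{3/2}\exp(m_n^2/(2|\bar s|))$. By Brownian scaling, for every $c>0$,
\begin{gather*}
\limsup_nP\Big(\inf_{|r|>L}\Phi_n(r)\le c\Big)\le8e^{m^2/(2t(1-t))}\,P\Big(\inf_{|s|\ge q(t)L/2}|\beta(s)|\le2c\Big).
\end{gather*}
The right side tends to $0$ as $L\to\infty$, by transience. Since $\Phi_n(0)$ is tight and $w$ is bounded, the infimum defining $D_n^+$ may be restricted to $|r|\le L$, outside an event whose probability vanishes as $n\to\infty$ and then $L\to\infty$.

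\textit{Step 4: the local limit.} Let $\beta_h(s)=h^{-1/2}\beta(hs)$, which has the law of $\beta$. For $L\le\infty$ put
\begin{gather*}
\Xi_L(\beta)=\inf_{|r|\le L}\int\big|\beta\big(q(t)(r-v)\big)\big|K(v)\dd v.
\end{gather*}
For finite $L$, \eqref{eq:lin} gives $\Phi_n(r)=\int|\beta_h(s_n(r-v))|K(v)\dd v+O(\Gamma\sqrt h)$ uniformly in $|r|\le L$. Since $\beta$ is continuous and grows at most linearly, dominated convergence gives, almost surely,
\begin{gather*}
\int\sup_{|r|\le L}\big|\beta\big(s_n(r-v)\big)-\beta\big(q(t)(r-v)\big)\big|K(v)\dd v\to0.
\end{gather*}
The same then holds in probability with $\beta_h$ in place of $\beta$. So the infimum over $|r|\le L$ equals $\Xi_L(\beta_h)-w(z)+o_p(1)$. The law of $\Xi_L(\beta_h)-\Xi_\infty(\beta_h)$ does not depend on $h$, and this variable decreases to $0$ as $L\to\infty$. With Step 3 we obtain
\begin{gather*}
D_n^+=\Xi_\infty(\beta_h)-w(z)+o_p(1).
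\end{gather*}
By scaling, $\Xi_\infty(\beta)$ has the law of $\sqrt{q(t)}\,\xi$.

\textit{Step 5: independence.} For bounded measurable $f_1,f_2$ we have $E[f_1(\beta)f_2(\beta_h)]\to Ef_1(\beta)\,Ef_2(\beta)$. For continuous functions of finitely many coordinates this holds because the covariances between $\beta(s)$ and $\beta_h(s')$ are $O(\sqrt h)$. The general case follows by approximation in $L^2$, since $\beta_h$ has the law of $\beta$. Hence $(\omega_{m_n},I_+(\omega_{m_n}),D_n^+)\to_D(\omega_m,I_+(\omega_m),D^{(t)})$ with $D^{(t)}$ independent of $\omega_m$. On the event $I_+(\omega_m)=1$ we have $D_n^-\to\infty$ by \eqref{eq:two}. This proves (b). \hfill$\square$

\medskip
Now take $w=0$. The function $a$ is Lipschitz, and $\psi$ and $p'=\psi\circ G$ are H\"older of order $1/2$. So Theorem \ref{thm:bias} gives
\begin{gather*}
\|a\circ G-a\circ H_n\|_\infty=O(n^{-1/2}),\qquad\|\sqrt n\,b_h-\delta S(\psi\circ H_n)\|_\infty=O(\delta\sqrt h+\delta n^{-1/4}).
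\end{gather*}
By P1 and \eqref{eq:dec}, with probability at least $1-1/n$,
\begin{align}
\big|\sqrt n\,KS_n-\|B+a\|_\infty\big|&\le Cn^{-1/2}\log n,\label{eq:app0}\\
\big|\sqrt n\,\KS-T_n(B+a+\delta\psi)\big|&\le e_n:=C\big(n^{-1/2}\log n+\delta\sqrt h+\delta n^{-1/4}\big).\label{eq:app}
\end{align}
We have $\delta\to0$, $nh/\log^2n\to\infty$ and $2\delta h^{1/4}\le\sqrt h+\delta^2$. Therefore $e_n=o(\sqrt h+\delta^2)$.

Let $a=0$, and let $\varepsilon$ be the sign of $B(\tau)$. Almost surely, $|B\circ G|$ vanishes at $\pm\infty$ and has the unique maximizer $G^{-1}(\tau)$. Also $S(B\circ G)\to B\circ G$ and $Sp'\to p'$ uniformly. Fix a small neighbourhood of $G^{-1}(\tau)$. For large $n$, the quantities $T_n(B)$ and $T_n(B+\delta\psi)$ are the suprema over this neighbourhood of $\varepsilon S(B\circ G)$ and of $\varepsilon S(B\circ G)+\delta\varepsilon Sp'$. Their difference lies between the infimum and the supremum of $\delta\varepsilon Sp'$ there. Shrinking the neighbourhood, we get
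\begin{gather*}
T_n(B+\delta\psi)-\|B\|_\infty=\delta\varepsilon\psi(\tau)-\sqrt h\,D_n(B)+o_p(\delta).
\end{gather*}
By the symmetry $B\mapsto-B$, the sign $\varepsilon$ is symmetric and independent of $(\tau,D_n(B))$. For bounded continuous $f$, the same symmetry and P5 give
\begin{gather*}
Ef(\tau,D_n(B))=2\iint\varphi(m,t)E_{m,t}[I_+f(t,D_n)]\dd m\dd t.
\end{gather*}
By Lemma \ref{lem:zoom}(b) this tends to $Ef(\tau,\sqrt{q(\tau)}\,\xi)$ with $\xi$ independent of $\tau$. Together with \eqref{eq:app0} and \eqref{eq:app}, this proves the convergence.

If $\theta>0$, the limit has a negative mean. If $\theta=0$, it is not almost surely zero, because $\tau$ has a positive density and $\psi$ is continuous and nonzero.

\subsection*{proof of theorem \ref{thm:cvm}}
\begin{lemma}\label{lem:quad}
Assume C1-C4 and \eqref{eq:alt}. Let $d_n$ be nonrandom functions with $[d_n]=O(1)$, and put
\begin{gather*}
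\Delta_n=\|SZ_n+d_n\|_G^2-\|Z_n+d_n\|_G^2+\gamma h.
\end{gather*}
Then $E\Delta_n^4=O(h^6)$. If $a=0$ and $[d_n]\to0$, then $h^{-3/2}\Delta_n\to_DN(0,\sigma^2)$.
\end{lemma}

\noindent\textit{Proof.} Let $1_y$ be the indicator of $[y,\infty)$, so that $S1_y(z)=P(y+hV\le z)$. Put
\begin{gather*}
u(y,y')=\langle S1_y,S1_{y'}\rangle_G-\langle1_y,1_{y'}\rangle_G=G(y\vee y')-EG\big((y+hV)\vee(y'+hV')\big).
\end{gather*}
The difference $(y+hV)\vee(y'+hV')-y\vee y'$ has mean $h\rho((y-y')/h)$ and modulus at most $h(|V|+|V'|)$. Since $p$ is Lipschitz, we have uniformly in $y,y'$
\begin{gather}\label{eq:u}
u(y,y')=-h\,p(y\vee y')\,\rho\Big(\frac{y-y'}h\Big)+O(h^2).
\end{gather}
Here $0\le\rho\le\rho(0)=2r_1$ and $\int\rho=\mu_2$. Hence $Eu(y,Y_1)=O(h^2)$ uniformly, and the centred kernel
\begin{gather*}
U(y,y')=u(y,y')-Eu(y,Y_1)-Eu(Y_1,y')+Eu(Y_1,Y_2)
\end{gather*}
also satisfies \eqref{eq:u}. It follows that
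\begin{gather}\label{eq:mom}
\sup_yEU^2(y,Y_1)=O(h^3),\qquad\sup_yEU^4(y,Y_1)=O(h^5).
\end{gather}
With $f_n(y)=\langle S1_y-1_y,d_n\rangle_G$, expanding the squares gives
\begin{gather*}
\Delta_n=\frac2n\sum_{i<j}U(Y_i,Y_j)+\Big\{\frac1n\sum_iU(Y_i,Y_i)+\gamma h\Big\}+\frac2{\sqrt n}\sum_i\{f_n(Y_i)-Ef_n(Y_i)\}.
\end{gather*}

By \eqref{eq:u}, the second term is $-2r_1h\{n^{-1}\sum p(Y_i)-\int p^2\}+O(h^2)$. Its $L^4$ norm is $O(hn^{-1/2}+h^2)=o(h^{3/2})$.

For the third term, recall the function $J$ from the proof of Theorem \ref{thm:bias}. Since $\int J=0$,
\begin{gather*}
f_n(y)=h\int J(v)\{(d_np)(y+hv)-(d_np)(y)\}\dd v=O([d_n]h^{3/2})
\end{gather*}
uniformly in $y$. So this term has $L^4$ norm $O([d_n]h^{3/2})$.

For the first term, the variables $\zeta_j=\sum_{i<j}U(Y_i,Y_j)$ are martingale differences. Given $Y_j$, each is a sum of independent centred terms, so \eqref{eq:mom} gives $E\zeta_j^4\le C(n^2h^6+nh^5)\le Cn^2h^6$. The inequalities of Burkholder and Minkowski yield
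\begin{gather*}
\Big\{E\Big(\sum_j\zeta_j\Big)^4\Big\}^{1/2}\le C\sum_j(E\zeta_j^4)^{1/2}\le Cn^2h^3.
\end{gather*}
The first term therefore has $L^4$ norm $O(h^{3/2})$, and $E\Delta_n^4=O(h^6)$.

Now let $a=0$, and put $U_2(y,y')=E[U(Y_1,y)U(Y_1,y')]$. Theorem 1 of Hall (1984) states that, for symmetric degenerate kernels, $\sum_{i<j}U(Y_i,Y_j)$ is asymptotically normal with mean $0$ and variance $\frac12n^2EU^2$, provided
\begin{gather*}
\frac{EU_2^2(Y_1,Y_2)+n^{-1}EU^4(Y_1,Y_2)}{\{EU^2(Y_1,Y_2)\}^2}\to0.
\end{gather*}
From \eqref{eq:u} we get $EU^2=h^3(\sigma^2/2+o(1))$ and $|U_2(y,y')|\le C\{h^3(\rho*\rho)((y-y')/h)+h^4\}$. Thus $EU_2^2=O(h^7)$, and the ratio is $O(h+(nh)^{-1})\to0$. If $[d_n]\to0$, the other two terms of $\Delta_n$ are $o_p(h^{3/2})$. \hfill$\square$

\medskip
Take $a=0$ and $d_n=\sqrt n\,b_h$, so that $[d_n]=O(\delta)\to0$. By \eqref{eq:dec}, $\Delta_n$ is the expression in braces in the theorem, and the first claim follows. Next, $\|d_n\|_G^2=o(\delta)$. Theorem \ref{thm:bias} and integration by parts give
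\begin{gather*}
2\langle Z_n,d_n\rangle_G=\delta\int Z_n\dd(p^2)+o_p(\delta)=-\frac\delta{\sqrt n}\sum_i\{p^2(Y_i)-Ep^2(Y_i)\}+o_p(\delta).
\end{gather*}
The central limit theorem gives the second claim.

\subsection*{proof of theorem \ref{thm:power}}
\textit{Part (i).} By P2 and integration by parts, the law of $B+a$ has the density
\begin{gather*}
\Lambda(\omega)=\exp\Big(-\int\omega\dd a'-\tfrac12\|a'\|_2^2\Big)
\end{gather*}
with respect to the law of $B$. The functional $\bar\Lambda(\omega)=\Lambda(\omega)+\Lambda(-\omega)$ is continuous, and $\bar\Lambda(\omega)\le2e^{C\|\omega\|_\infty}$. For a bounded even functional $\Psi$, symmetry and P5 give
\begin{gather}\label{eq:even}
E\Psi(B+a)=\int_0^1\!\!\int_0^\infty\varphi(m,t)E_{m,t}[I_+\bar\Lambda\Psi]\dd m\dd t.
\end{gather}
So the maximum of $|B+a|$ and its location have the density
\begin{gather}\label{eq:ell}
\ell_a(m,t)=\varphi(m,t)E_{m,t}[I_+\bar\Lambda].
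\end{gather}
By Lemma \ref{lem:zoom}(b) it is positive and continuous in $m$. With $s=m^2/[t(1-t)]\ge4m^2$ we have $\varphi(m,t)=\sqrt{2/\pi}\,m^{-1}s^{3/2}e^{-s/2}$. Hence
\begin{gather}\label{eq:dom}
\sup_{m\ge x/2,\ 0<t<1}\varphi(m,t)\,e^{Cm}\left(1+\frac{m^2}{t(1-t)}\right)<\infty.
\end{gather}
In particular $0<A_a(x)<\infty$.

\begin{lemma}\label{lem:cross}
Assume C1-C4 and \eqref{eq:alt}. Let $x_n\to x>0$ and $\chi_n(\omega)=I(\|\omega\|_\infty>x_n)-I(T_n(\omega)>x_n)$. Then $E|\chi_n(B+a)|=O(\sqrt h)$, and
\begin{gather*}
h^{-1/2}E\chi_n(B+a)\to\int_0^1\big\{\kappa\sqrt{q(t)}-w(G^{-1}(t))\big\}\ell_a(x,t)\dd t.
\end{gather*}
\end{lemma}

\noindent\textit{Proof.} Use \eqref{eq:even} with $\Psi=\chi_n$, and substitute $m=m_n(u)=x_n+\sqrt h\,u$. Then
\begin{gather*}
h^{-1/2}E\chi_n(B+a)=\int_0^1\!\!\int\varphi(m_n(u),t)\,E_{m_n(u),t}\big[I_+\bar\Lambda\{I(u>0)-I(u>D_n)\}\big]\dd u\dd t.
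\end{gather*}
The integrand vanishes for $u<-\|w\|_\infty$. For the other $u$ we have $m_n(u)\ge x/2$ when $n$ is large. Furthermore
\begin{gather*}
|I(u>0)-I(u>D_n)|\le I(|D_n|\ge|u|).
\end{gather*}
By Chebyshev's inequality, Lemma \ref{lem:zoom}(a) and \eqref{eq:dom}, the integrand is bounded by $C\min(1,u^{-2})$, even with absolute values inside the expectation. This proves the first claim.

For each $t$ and all but countably many $u$, Lemma \ref{lem:zoom}(b) shows that the integrand tends to
\begin{gather*}
\ell_a(x,t)\{I(u>0)-P(u>D^{(t)})\}.
\end{gather*}
The integral of the factor in braces over $u$ is $ED^{(t)}=\kappa\sqrt{q(t)}-w(G^{-1}(t))$. Dominated convergence proves the second claim. \hfill$\square$

\medskip
Take $w=0$. By P2,
\begin{gather*}
P\big(T_n(B+a+\delta\psi)>x_n\big)=Q_\infty(x_n,a+\delta\psi)-E[\chi_n(B+a)L_\delta].
\end{gather*}
Since $|\chi_n|\in\{0,1\}$, H\"older's inequality and Lemma \ref{lem:cross} give
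\begin{gather*}
\big|E[\chi_n(B+a)(L_\delta-1)]\big|\le\{E(L_\delta-1)^4\}^{1/4}\{E|\chi_n(B+a)|\}^{3/4}=O(\delta h^{3/8}).
\end{gather*}
Also $\delta h^{3/8}\le h^{1/8}(\sqrt h+\delta^2)$. Therefore
\begin{gather*}
P\big(T_n(B+a+\delta\psi)>x_n\big)=Q_\infty(x_n,a+\delta\psi)-A_a(x)\sqrt h+o(\sqrt h+\delta^2).
\end{gather*}
By \eqref{eq:app}, the probability $P(\sqrt n\,\KS>x)$ lies between the values of the left side at $x_n=x+e_n$ and $x_n=x-e_n$, up to $1/n$. By P3, replacing $x\pm e_n$ with $x$ in $Q_\infty$ costs $O(e_n)=o(\sqrt h+\delta^2)$. This proves the expansion for $\KS$. The statement for $KS_n$ follows from \eqref{eq:app0} and P3, and it does not use C5.

\medskip
\noindent\textit{Part (ii).} The claims about $\lambda_a$ are in P4. Consider the three pairs
\begin{gather}\label{eq:pairs}
(d_n,d)=\big(S(a\circ G)+\sqrt n\,b_h,\ a+\delta\psi\big),\qquad\big(S(a\circ G),\ a\big),\qquad(a\circ G,\ a).
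\end{gather}
Condition C5 will be used for the first pair only. The function $a\circ G$ is Lipschitz and $EV=0$. So $h^{-1}\{S(a\circ G)-a\circ G\}$ is bounded, and it tends to $0$ wherever $a\circ G$ is differentiable. With Theorem \ref{thm:bias}, this shows that each pair satisfies
\begin{gather}\label{eq:dn}
[d_n]=O(1),\qquad\|d_n-d\circ G\|_G=o(h).
\end{gather}
We claim that for each pair, and for $x_n\to x$,
\begin{gather}\label{eq:claim}
P(\|Z_n+d_n\|_G^2>x_n)=Q_2(x_n,d)+o(h).
\end{gather}

Suppose first that $nh^2/\log^2n\to\infty$. We have
\begin{gather*}
|d(t+n^{-1/2}a(t))-d(t)|\le\int_{|s-t|\le Cn^{-1/2}}|d'(s)|\dd s,
\end{gather*}
and $\|d'\|_2=O(1)$. Young's inequality gives $\|d\circ H_n-d\circ G\|_G=O(n^{-1/2})$. Also $p/p_n=1+O(n^{-1/2})$ uniformly. On the event in P1, with nonrandom bounds on the error terms,
\begin{gather*}
\|Z_n+d_n\|_G=\|(B+d)\circ H_n\|_G+o(h)=(1+O(n^{-1/2}))\|B+d\|_2+o(h).
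\end{gather*}
The densities $\lambda_d$ are uniformly bounded, so \eqref{eq:claim} follows.

Suppose next that $a=0$. Then $Z_n$ is a normalized sum of i.i.d.\ copies of the bounded centred element $X=1_{Y_1}-G$ of $L^2(\mathrm dG)$. Its covariance is that of $B\circ G$, which is nondegenerate with eigenvalues $\eta_j$. We use Theorem 1.3 of Bentkus and G\"otze (1997), restated as Theorem 2.1 in G\"otze and Zaitsev (2014). For such an $X$, and with $\Upsilon=B\circ G+d_n$ independent of $X$, it gives
\begin{gather*}
\sup_s\big|P(\|Z_n+d_n\|_G^2\le s)-P(\|\Upsilon\|_G^2\le s)-\mathcal E(s)\big|\le\frac Cn(1+\|d_n\|_G^6).
\end{gather*}
Here $\mathcal E$ has bounded variation, $\mathcal E(-\infty)=0$, and its Fourier-Stieltjes transform is
\begin{gather*}
\widehat{\mathcal E}(t)=\frac{2(it)^2}{3\sqrt n}E\Big[e^{it\|\Upsilon\|_G^2}\big\{3\langle X,\Upsilon\rangle_G\|X\|_G^2+2it\langle X,\Upsilon\rangle_G^3\big\}\Big].
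\end{gather*}
Let $X^{(j)}$ and $d_n^{(j)}$ be the coordinates in the eigenbasis, and put
\begin{gather*}
m_1=\sum_j\frac{X^{(j)}d_n^{(j)}}{1-2it\eta_j},\qquad m_2=\sum_j\frac{\eta_j(X^{(j)})^2}{1-2it\eta_j}.
\end{gather*}
Then $|m_1|\le\|d_n\|_G$ and $|m_2|\le1$. Write $\phi(t)=Ee^{it\|\Upsilon\|_G^2}$. Gaussian integration shows that $E[e^{it\|\Upsilon\|_G^2}\langle X,\Upsilon\rangle_G^k\mid X]$ equals $\phi(t)m_1$ for $k=1$ and $\phi(t)(m_1^3+3m_1m_2)$ for $k=3$. Fourier inversion and the bound in P4 give
\begin{gather*}
\|\mathcal E\|_\infty\le\frac1{2\pi}\int\frac{|\widehat{\mathcal E}(t)|}{|t|}\dd t\le\frac{C\|d_n\|_G}{\sqrt n}=O(h^2).
\end{gather*}
Since $1/n=o(h)$, the left side of \eqref{eq:claim} is $P(\|\Upsilon\|_G^2>x_n)+o(h)$. Now \eqref{eq:dn} and the boundedness of $\lambda_d$ give \eqref{eq:claim}.

The third pair in \eqref{eq:pairs} gives the statement for $CvM_n$. For the first pair, \eqref{eq:dec} shows that $\CM=\|Z_n+d_n\|_G^2-\gamma h+\Delta_n$. By Lemma \ref{lem:quad} and Markov's inequality, $P(|\Delta_n|>h^{9/8})=O(h^{3/2})$. Applying \eqref{eq:claim} with $x_n=x+\gamma h\pm h^{9/8}$, we get
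\begin{gather*}
P(\CM>x)=Q_2(x+\gamma h,a+\delta\psi)+o(h)=Q_2(x,a+\delta\psi)-\gamma\lambda_a(x)h+o(h).
\end{gather*}
The last step uses the joint continuity in P4.

\subsection*{proof of theorem \ref{thm:size}}
Let $\mathcal C$ be either $\{\|\omega\|_\infty\le x_\infty\}$ or $\{\|\omega\|_2^2\le x_2\}$, and let $M$ be the corresponding constant. In $L^1$ we have
\begin{gather*}
L_\delta=1+\delta N+\tfrac12\delta^2(N^2-\nu)+O(\delta^3),
\end{gather*}
and $E[N\,I(B\in\mathcal C)]=0$ by symmetry. So P2 gives
\begin{gather*}
P(B+\delta\psi\notin\mathcal C)=\alpha+E[(1-L_\delta)I(B\in\mathcal C)]=\alpha+M\delta^2+O(\delta^3).
\end{gather*}
Since $\delta^2=\mu_2^2nh^4/4$, both expansions follow from Theorem \ref{thm:power} with $a=0$.

It remains to show that $M>0$. We have $Cov[B(t),N]=\psi(t)$, so $B^\perp=B-N\psi/\nu$ is centred Gaussian and independent of $N$. Let $f(s)=P(B^\perp+s\psi/\nu\in\mathcal C)$. The set $\mathcal C$ is symmetric and convex, so the inequality of Anderson (1955) shows that $f$ is even and nonincreasing in $|s|$. Moreover $f(s)\to0$ as $|s|\to\infty$, because $\psi\ne0$, while $Ef(N)=1-\alpha>0$. Thus $f(N)$ is a nonincreasing function of $N^2$ that is not almost surely constant. Hence
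\begin{gather*}
M=-\tfrac12\,Cov[N^2,f(N)]>0.
\end{gather*}
The final statements of the theorem follow from $nh^4/\sqrt h=(n^{2/7}h)^{7/2}$ and $nh^4/h=(n^{1/3}h)^3$.

\subsection*{proof of theorem \ref{thm:corr}}
We have $\sqrt n(SG_n-SG)=S(Z_n+a\circ G)$, which contains no bias term. Take $w=\kappa\sqrt p$. By P1, with probability at least $1-1/n$,
\begin{gather*}
|\sqrt n\,KS^*-T_n(B+a)|\le Cn^{-1/2}\log n=o(\sqrt h).
\end{gather*}
For this $w$ the limit in Lemma \ref{lem:cross} is zero. That lemma with $x_n=x\pm Cn^{-1/2}\log n$, together with P3, gives $P(\sqrt n\,KS^*>x)=Q_\infty(x,a)+o(\sqrt h)$.

For the second pair in \eqref{eq:pairs} we have $CvM^*=\|Z_n+d_n\|_G^2+\Delta_n$. Lemma \ref{lem:quad} and \eqref{eq:claim} with $x_n=x\pm h^{9/8}$ give $P(CvM^*>x)=Q_2(x,a)+o(h)$.

The classical statistics have the same two expansions, and these were obtained without C5 in the proof of Theorem \ref{thm:power}. This proves the theorem.

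\end{document}
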